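# On Rounding Max-Cut beyond Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random hyperplane rounding turns a solution of the Max-Cut semidefinite relaxation into a cut that keeps at least a fraction $\alpha_{GW}=0.878\ldots$ of its value. The known examples showing that this constant is optimal need a dimension tending to infinity. Avidor and Zwick improved the constant in dimension three, and conjectured that it can be improved in every fixed dimension. We disprove this conjecture: the integrality ratio equals $\alpha_{GW}$ already for instances whose optimal solutions lie in $\mathbb R^6$. Building on the Gegenbauer analysis of single-index models in [BPZ23], we show that hemispheres are exactly the maximum cuts of the graph joining unit vectors at the Goemans–Williamson angle. The same holds in dimension $d$ for every inner product in $(-1,-C/d]$, and the order $1/d$ is sharp.

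## 1. Introduction

Semidefinite programming replaces the signs in a combinatorial problem by unit vectors, and the quality of the relaxation is measured by what is lost in returning to signs. For Max-Cut, Goemans and Williamson [GW95] showed that a random hyperplane keeps a fraction $\alpha_{GW}$ of the value. Feige and Schechtman [FS02] proved that no rounding does better in general. Their graphs live on spheres of growing dimension. In the limit the problem becomes Gaussian and is solved by Borell's inequality [Bor85], which also underlies the hardness result of [KKMO07].

In fixed dimension, the available results point the other way. Planar solutions can be rounded with ratio $0.8844\ldots$, a result of Goemans. Avidor and Zwick [AZ05] obtained $0.8818$ in dimension three, and conjectured that $\alpha_{GW}$ can be beaten in each fixed dimension. A gain of $2^{-O(d)}$ was recently obtained for solutions that also satisfy the triangle inequalities [CGL26].

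A counterexample must put essentially all its edges at one angle, and this is the difficulty. Symmetrization, as used in [FS02], needs edge weights that are monotone in the angle. For a single angle its conclusion can be false. Kent and Pitalúa-García [KP14] proposed that hemispheres are optimal among antipodal colourings of the two-sphere, and [CGKP20] refuted this at every acute angle not of the form $\pi/k$. See [LCKPG26] for the shapes found numerically, and [LKCKG24] for a linear stability analysis of flat interfaces in higher dimensions.

Our starting point is an idea that Bruna, Pillaud-Vivien and Zweig [BPZ23] developed for single-index models. When Gaussian data are replaced by spherically symmetric data, the monomials of the Hermite expansion become Gegenbauer polynomials, which oscillate. The Gaussian conclusion nevertheless survives. These polynomials are positive beyond their largest root, their oscillations can be bounded uniformly in the degree, and a regularity estimate lets the leading harmonic absorb the rest. We apply this scheme to the value of a cut. Since cuts have no derivatives, the regularity estimate is supplied by a rearrangement inequality.

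We obtain results in two directions. (i) At the Goemans–Williamson angle, hemispheres are the maximum cuts in every dimension $d\ge6$, so the Avidor–Zwick conjecture is false. To our knowledge, the ratio $\alpha_{GW}$ was previously known only as a limit for $d\to\infty$. (ii) At other angles, hemispheres are the maximum cuts outside a band of width $\Theta(1/d)$ next to orthogonality. Among antipodal colourings they are optimal at all angles once $d\ge12$. We do not decide the conjecture in dimensions four and five.

## 2. Preliminaries and Problem Setup

**The relaxation.** For a finite graph with symmetric weights $w_{ik}\ge0$, let
$$\mathrm{mc}(w)=\max_{\sigma_i=\pm1}\frac12\sum_{i,k}w_{ik}(1-\sigma_i\sigma_k),\qquad \mathrm{sdp}(w)=\max_{|v_i|=1}\frac12\sum_{i,k}w_{ik}(1-v_i\cdot v_k),$$
where the vectors have arbitrary dimension. Let $\alpha_d$ be the infimum of $\mathrm{mc}/\mathrm{sdp}$ over graphs whose relaxation has an optimal solution in $\mathbb R^d$. No procedure for rounding $d$-dimensional solutions can guarantee more than a fraction $\alpha_d$ of their value. By [GW95],
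$$\alpha_d\ \ge\ \alpha_{GW}=\min_{0<\rho<1}\frac{\arccos(-\rho)/\pi}{(1+\rho)/2},$$
and the minimum is attained at $\rho_*=0.68915\ldots$. The conjecture of [AZ05] asks for a rounding ratio above $\alpha_{GW}$, and so requires $\alpha_d>\alpha_{GW}$, for every $d$.

**Cuts of the sphere.** Let $d\ge3$ and let $\mathcal S$ be the unit sphere of $\mathbb R^d$. Integrals, norms and inner products of functions refer to the uniform probability measure. One coordinate has density $u_d(t)\propto(1-t^2)^{(d-3)/2}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

Let $T_rf(x)$ be the average of $f$ over $\{y:x\cdot y=r\}$. Put $h(x)=\operatorname{sgn}x_1$, and call any rotation of $h$, up to null sets, a *hemisphere*. Recall that $\langle h,T_rh\rangle=\frac2\pi\arcsin r$. For $0<\rho<1$ and $f_1,f_2:\mathcal S\to[-1,1]$, define the deficit
$$\delta_\rho(f_1,f_2)=\tfrac2\pi\arcsin\rho-\langle f_1,T_\rho f_2\rangle .$$
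A *cut* is a measurable $f:\mathcal S\to\{\pm1\}$. Its value is the probability that it separates a uniform pair with $x\cdot y=-\rho$. With $f^\sharp(x)=-f(-x)$, this is
$$\mathrm{cut}_\rho(f)=\frac{1-\langle f,T_{-\rho}f\rangle}2=\frac{\arccos(-\rho)}\pi-\frac12\,\delta_\rho(f,f^\sharp).\tag{1}$$

**Proposition 1 (Finite instances).** *Let $d\ge4$ and $1/(d-2)<\rho<1$, and suppose that hemispheres maximize $\mathrm{cut}_\rho$. Then there is a sequence of finite weighted graphs with total weight tending to $1$ such that*
$$\mathrm{sdp}\to\frac{1+\rho}2,\qquad \limsup\,\mathrm{mc}\le\frac{\arccos(-\rho)}\pi ,$$
*and every optimal solution of each relaxation spans at most $d$ dimensions.*

**Spherical harmonic representation.** Let $\Pi_j$ be the projection onto harmonics of degree $j$. On this space, $-\Delta$ acts as $j(j+d-2)$ and $T_r$ acts as $P_j(r)=P_{j,d}(r)$, the Gegenbauer polynomial with $P_j(1)=1$. We refer to [Sze75] for the classical facts about these polynomials. If $\zeta$ has density $u_{d-1}$, Laplace's formula reads
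$$P_j(\rho)=\mathbb E\big(\rho+i\sqrt{1-\rho^2}\,\zeta\big)^j.\tag{2}$$
Given $x$, a uniform $y$ with $x\cdot y=\rho$ has first coordinate $\rho x_1+\sqrt{1-\rho^2}\sqrt{1-x_1^2}\,\zeta$. Hence, for $x_1>0$,
$$T_\rho h(x)=G\Big(\frac{\tau x_1}{\sqrt{1-x_1^2}}\Big)\ge G(\tau x_1),\qquad \tau=\frac{\rho}{\sqrt{1-\rho^2}},\quad G(z)=\mathbb P(|\zeta|\le z).\tag{3}$$
The function $G$ is concave on $[0,\infty)$ when $d\ge4$.

**A scalar summary.** As in Eldan's work on Gaussian stability [Eld15], we measure the distance to hemispheres through the barycentre. For $f:\mathcal S\to[-1,1]$, set
$$q(f)=\mu_d-\Big|\int xf\Big|,\qquad \mu_d=\int|x_1|\asymp d^{-1/2},\qquad W(f)=\|\Pi_1f\|^2=d\,\Big|\int xf\Big|^2 .$$
Call $f$ *aligned* if $\int xf$ is a nonnegative multiple of $e_1$, which can be arranged by a rotation. The difference $g=h-f$ has the sign of $x_1$, so for aligned $f$ and $q=q(f)$,
$$q=\int|x_1||g|,\qquad \|\Pi_1g\|^2=dq^2,\qquad d\mu_d\,q\le W(h)-W(f)\le2d\mu_d\,q.\tag{4}$$
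In particular, $q(f)=0$ exactly when $f$ is a hemisphere.

**Beyond the Gaussian case.** In Gaussian space the eigenvalues are $\rho^j$, and half-spaces are optimal at every $\rho$. On the sphere, we will bound the oscillating sequence $P_j(\rho)$ by the spectrum of a better behaved operator.

Call $Mf(x)=\int k(x\cdot y)f(y)\,dy$ *monotone* if $k$ is nondecreasing, bounded below and $u_d$-integrable, and the eigenvalues $M_j=\int kP_ju_d$ are nonnegative for $j\ge1$.

**Definition 2 (Monotone majorant).** A monotone operator $M$ has *margin* $\varepsilon>0$ at $\rho$ if
$$T_\rho h(x)-Mh(x)\ge\varepsilon x_1\qquad\text{whenever }x_1>0 .$$
It is a *majorant for cuts* if $M_j\ge(-1)^{j+1}P_j(\rho)$ for all $j\ge2$. It is a *majorant for odd pairs* if $M_j\ge|P_j(\rho)|$ for all odd $j\ge3$.

No domination is required in degree one. The excess $\rho-M_1$ of this leading harmonic is what makes a positive margin possible.

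## 3. Optimality of Hemispheres under a Monotone Majorant

This section shows that Definition 2, which involves only a sequence and a function of one variable, controls all measurable cuts. We first record a form of the Baernstein–Taylor inequality with no constraint on the mean. Write $M^\circ=M-M_0\Pi_0$.

**Lemma 3 (Rearrangement).** *If $M$ is monotone and $f:\mathcal S\to[-1,1]$, then $\langle f,M^\circ f\rangle\le\langle h,Mh\rangle$.*

**Theorem 4 (Comparison).** *Let $M$ be monotone with margin $\varepsilon$ at $\rho$, and let $f_1,f_2:\mathcal S\to[-1,1]$. Assume either that $f_2=f_1^\sharp$ and $M$ is a majorant for cuts, or that $f_1,f_2$ are odd and $M$ is a majorant for odd pairs. Then, with $q=q\big(\frac{f_1+f_2}2\big)$,*
$$\delta_\rho(f_1,f_2)\ \ge\ q\,\big(2\varepsilon-d(\rho-M_1)\,q\big).$$

The proof treats $M$ by rearrangement. What remains is a concave quadratic form away from degree one, so it lies below its tangent at $h$. The use of signs of Gegenbauer coefficients is in the spirit of linear programming bounds [DGS77].

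The conclusion is useful when $q$ is small. This will be automatic, because a cut that competes with a hemisphere must put a large weight on degree one.

## 4. Typical Cases with a Monotone Majorant

Section 4.1 treats the angle relevant to the conjecture, and Section 4.2 treats the other angles.

### 4.1. The Goemans–Williamson angle

In dimension six, $P_j(\rho)$ decays like $j^{-2}$. This suggests the resolvent $R_\kappa=(\kappa^2-\Delta)^{-1}$ as a majorant.

**Lemma 5 (Resolvent).** *For $\kappa\ge4$, the operator $R_\kappa$ is monotone, and $R_\kappa h(x)\le\kappa^{-2}\min(\kappa x_1,1)$ for $x_1>0$.*

**Proposition 6 (A majorant in dimension six).** *For $d=6$ and $\rho=\rho_*$, the operator $11R_8$ is a majorant for cuts with margin $0.04$.*

**Theorem 7 (Maximum cuts at the Goemans–Williamson angle).** *For $d\ge6$, every cut satisfies $\mathrm{cut}_{\rho_*}(f)\le\arccos(-\rho_*)/\pi$, with equality only for hemispheres.*

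Proposition 1 with $d=6$ now gives our main conclusion.

**Corollary 8 (The Avidor–Zwick conjecture is false).** *For every $d\ge6$, we have $\alpha_d=\alpha_{GW}$.*

This is an integrality gap, so it applies to rounding procedures of any running time. It makes no claim about the hardness of finding a maximum cut on these instances. It also shows that the triangle inequalities cannot be dropped from [CGL26].

### 4.2. Other angles

**Antipodal colourings.** For odd functions, one family of majorants suffices to reach all angles.

**Theorem 9 (Odd pairs).** *Let $d\ge12$ and $\rho=\cos\theta$ with $0<\theta<\pi/2$. For all odd $f_1,f_2:\mathcal S\to[-1,1]$,*
$$\langle f_1,T_\rho f_2\rangle\le1-\frac{2\theta}\pi,$$
*with equality only if $f_1=f_2$ is a hemisphere. Moreover, every odd $p:\mathcal S\to[-1,1]$ satisfies*
$$\delta_\rho(p,p)\ge c\,\theta\rho\,q(p)/d.\tag{5}$$

Thus the inequality proposed in [KP14], which fails for $d=3$, holds for all $d\ge12$.

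**General cuts.** Even harmonics help a cut only when $P_j(\rho)<0$. Here we follow the scheme of [BPZ23] most closely: low degrees are handled by the largest root, and high degrees by a uniform bound.

**Theorem 10 (Maximum cuts at other angles).** *There is an absolute constant $C_0$ such that hemispheres are the only maximizers of $\mathrm{cut}_\rho$ whenever $C_0/d\le\rho<1$. They are not maximizers when $0<\rho<1/(d-1)$.*

By Proposition 1, a single dimension therefore realizes the gap between $(1+\rho)/2$ and $\arccos(-\rho)/\pi$ for all $\rho\in[\rho_*,1)$. The negative statement comes from the following computation, a spherical counterpart of those in [LKCKG24].

**Proposition 11 (Second variation).** *Write $x=(x_1,\sqrt{1-x_1^2}\,\omega)$. Let $Y(\omega)$ be a spherical harmonic of degree $j$ and unit norm on the equator, and let $f_\eta=\operatorname{sgn}(x_1-\eta Y(\omega))$. With $k_0=u_d(0)u_{d-1}(0)/\sqrt{1-\rho^2}$,*
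$$\delta_\rho(f_\eta,f_\eta^\sharp)=4k_0\big(\rho+P_{j,d-1}(-\rho)\big)\eta^2+o(\eta^2).$$

For $d=3$, $j=4$ and $\rho=\rho_*$, the coefficient is negative, in agreement with [AZ05]. It is also negative for $d=4$, $j=5$ and small $\rho$, since $P_{5,3}'(0)=15/8$. In the latter case $f_\eta$ is odd, so Theorem 9 fails in dimension four.

## 5. Conclusion and Perspectives

The Gaussian value of the Max-Cut integrality ratio is reached in dimension six. The oscillations of the Gegenbauer polynomials permit better roundings in dimension three, but from dimension six onwards the first harmonic dominates them.

The least $d$ with $\alpha_d=\alpha_{GW}$ is therefore $4$, $5$ or $6$, and we do not know which. In dimensions four and five, $P_j(\rho_*)$ decays more slowly than $j^{-2}$, so no multiple of a resolvent is a majorant. The best constant in Theorem 10 and the validity of Theorem 9 for $5\le d\le11$ also remain open.

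# Appendix

Appendix A constructs the finite instances, Appendix B proves the comparison theorem, and Appendix C treats dimension six. These three complete the proof of Corollary 8. Appendices D and E prove the results of Section 4.2.

## A. Proof of Proposition 1

We discretize the sphere as in [FS02], and then correct the weights so that the natural embedding is exactly optimal. Constants in this proof may depend on $d$.

Partition $\mathcal S$, up to a null set, into finitely many cells $C_i$ of positive measure and diameter at most $\eta$. Choose points $v_i\in C_i$, with the whole configuration invariant under $x\mapsto-x$. Let $\mathcal H$ be the space of functions constant on cells, $E$ the orthogonal projection onto $\mathcal H$, and $A=ET_{-\rho}E$, acting on $\mathcal H$. The kernel of $A$ is nonnegative.

For $z\in\mathbb R^d$, put $\ell_z=\sum_i(z\cdot v_i)1_{C_i}$, so that $\|\ell_z-z\cdot x\|_\infty\le\eta|z|$. For small $\eta$, these functions form a $d$-dimensional space $V\perp1$ with an orthonormal basis bounded uniformly in $\eta$. Let $\Pi$ be the projection onto $V$. Since $T_{-\rho}+\rho$ annihilates linear functions,
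$$\|(A+\rho)\ell_z\|_\infty\le2\eta|z|.$$
Define $A'$ by $A'+\rho=(I-\Pi)(A+\rho)(I-\Pi)$. Then
$$A'-A=-(A+\rho)\Pi-\Pi(A+\rho)+\Pi(A+\rho)\Pi$$
has kernel bounded in absolute value by $C\eta$. Consequently $A''=A'+C\eta\,\Pi_0$ has nonnegative kernel. The weights $w_{ik}=\langle1_{C_i},A''1_{C_k}\rangle$ have total $1+C\eta$. Loops affect neither optimization problem.

By (2), for $j\ge2$ we have $|P_j(\rho)|\le\rho^2+\frac{1-\rho^2}{d-1}$, which is less than $\rho$ because $\rho>1/(d-2)$. Hence $T_{-\rho}+\rho\succeq\gamma(I-\Pi_1)$ for some $\gamma>0$. If $\varphi\in\mathcal H$ is orthogonal to $V$, then $\|\Pi_1\varphi\|\le\sqrt d\,\eta\|\varphi\|$. So for small $\eta$, the operator $A''+\rho$ is positive semidefinite with null space exactly $V$.

It follows that all unit vectors $y_i$ satisfy $\sum w_{ik}\,y_i\cdot y_k\ge-\rho$, with equality exactly when each coordinate of $(y_i)_i$ belongs to $V$. Equality holds for $y_i=v_i$. Thus $\mathrm{sdp}(w)=(1+\rho+C\eta)/2$, and every optimal solution spans at most $d$ dimensions.

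Finally, a cut of the graph is a cut of the sphere, and the kernels of $A''$ and $A$ differ by at most $2C\eta$. Therefore $\mathrm{mc}(w)\le\arccos(-\rho)/\pi+2C\eta$. Let $\eta\to0$. ∎

## B. Proofs on Monotone Majorants: Section 3

### B.1. Proof of Lemma 3

Adding a constant to $k$ changes neither side, so assume $k\ge0$. The form $\langle f,M^\circ f\rangle$ is convex, and $f$ is the average of $\operatorname{sgn}(f-\xi)$ over $\xi\in[-1,1]$. We may therefore take $f=2\cdot1_A-1$. Changing its sign if necessary, assume $|A|\le1/2$. Then
$$\langle f,M^\circ f\rangle=4\big(\langle1_A,M1_A\rangle-M_0|A|^2\big).$$

The Baernstein–Taylor inequality [BT76] states that, for bounded nondecreasing $k$, a cap maximizes $\langle1_A,M1_A\rangle$ among sets of given measure. Monotone convergence extends it to our kernels. It remains to compare the caps $C_s=\{x_1\ge s\}$ for $0\le s<1$.

Put $\Psi(s)=\langle1_{C_s},M1_{C_s}\rangle-M_0|C_s|^2$. The function $M1_{C_s}(x)$ is jointly continuous in $(s,x)$. Hence, for any $x\in\partial C_s$,
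$$\Psi'(s)=-2u_d(s)\big(M1_{C_s}(x)-M_0|C_s|\big).$$
For $s>0$ the cap is geodesically convex and contains $x$, so $r\mapsto T_r1_{C_s}(x)$ is nondecreasing. Chebyshev's integral inequality gives
$$M1_{C_s}(x)=\int k(r)\,T_r1_{C_s}(x)\,u_d(r)\,dr\ \ge\ M_0|C_s|.$$
Thus $\Psi(s)\le\Psi(0)$, which is the claim. ∎

### B.2. Proof of Theorem 4

Put $p=(f_1+f_2)/2$ and $m=(f_1-f_2)/2$. In both cases $p$ is odd, and we may assume it is aligned. In both cases we also have
$$-\langle m,T_\rho m\rangle\le\langle m,M^\circ m\rangle .$$
Indeed, in the first case $m$ is even, $-P_0<0$, and $-P_j(\rho)\le M_j$ for even $j\ge2$. In the second case $m$ is odd, $-\rho\le M_1$, and $-P_j(\rho)\le M_j$ for odd $j\ge3$.

Let $D=T_\rho-M$. By the parallelogram identity and Lemma 3,
$$\begin{aligned}\langle f_1,T_\rho f_2\rangle&=\langle p,T_\rho p\rangle-\langle m,T_\rho m\rangle\\&\le\langle p,Dp\rangle+\tfrac12\langle f_1,M^\circ f_1\rangle+\tfrac12\langle f_2,M^\circ f_2\rangle\\&\le\langle p,Dp\rangle+\langle h,Mh\rangle .\end{aligned}$$
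With $g=h-p$, this gives
$$\delta_\rho(f_1,f_2)\ge\langle h,Dh\rangle-\langle p,Dp\rangle=2\langle Dh,g\rangle-\langle g,Dg\rangle .$$
The function $Dh$ is odd and $g$ has the sign of $x_1$, so the margin and (4) give $\langle Dh,g\rangle\ge\varepsilon q$. The function $g$ is odd and $D$ is nonpositive in odd degrees $j\ge3$, so $\langle g,Dg\rangle\le(\rho-M_1)\,dq^2$. ∎

### B.3. Changing the dimension and the angle

We use two classical averaging arguments. The second is the chaining argument used in [KP14].

**Lemma 12 (Sections).** *Let $V$ be a uniform subspace of dimension $n$, with $3\le n\le d$. Then $\delta_\rho(f_1,f_2)=\mathbb E_V\,\delta_\rho(f_1|_V,f_2|_V)$. If $f|_V$ is a hemisphere for almost every $V$, then $f$ is a hemisphere.*

*Proof.* A uniform pair with a given inner product inside $V$ is a uniform such pair in $\mathcal S$. This proves the identity. Under the second hypothesis, it also gives $\langle f,T_rf\rangle=\frac2\pi\arcsin r$ for all $r$. Now
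$$W(f)=d\iint (x\cdot y)f(x)f(y)=d\int_{-1}^1r\,\langle f,T_rf\rangle\,u_d(r)\,dr.\tag{6}$$
Hence $W(f)=W(h)$, and (4) concludes. ∎

**Lemma 13 (Chains).** *Let $k\ge1$ be an integer with $0<k\theta<\pi/2$. Let $f_*=f_2$ for odd $k$, and $f_*=f_1$ for even $k$. Then $\delta_{\cos k\theta}(f_1,f_*)\le k\,\delta_{\cos\theta}(f_1,f_2)$.*

*Proof.* For $a,b,c\in[-1,1]$ we have $1-ac\le(1-ab)+(1-bc)$, as one checks at the vertices of the cube. Take $k+1$ points at successive distances $\theta$ along a uniform random geodesic, and evaluate $f_1$ and $f_2$ on them alternately. This yields
$$1-\langle f_1,T_{\cos k\theta}f_*\rangle\le k\big(1-\langle f_1,T_{\cos\theta}f_2\rangle\big).$$
Subtract $2k\theta/\pi$ from both sides. ∎

## C. The Goemans–Williamson Angle: Proofs of Section 4.1

### C.1. Proof of Lemma 5

The eigenvalues of $R_\kappa$ are positive. Its kernel is a positive integrable function $k(\theta)$ of the distance, smooth away from $\theta=0$, with $(k'\sin^{d-2}\theta)'=\kappa^2k\sin^{d-2}\theta$. Integrating from $\theta$ to $\pi$ shows that $k'(\theta)<0$. So $R_\kappa$ is monotone.

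On the upper hemisphere, put $t=x_1$ and $\phi=\big(\frac{1-t}{1+t}\big)^{\kappa/2}$. This function is $C^2$, with $\phi'=-\kappa\phi/(1-t^2)$. Therefore
$$\Delta\phi=(1-t^2)\phi''-(d-1)t\phi'=\frac{\kappa^2+(d-3)\kappa t}{1-t^2}\,\phi\ \ge\ \kappa^2\phi .$$
Thus $\psi=\kappa^{-2}(1-\phi)$ satisfies $(\kappa^2-\Delta)\psi\ge1$ and vanishes on the equator. The continuous function $R_\kappa h$ also vanishes there, by symmetry, and satisfies $(\kappa^2-\Delta)R_\kappa h=1$ for $t>0$. The maximum principle gives $R_\kappa h\le\psi$. Bernoulli's inequality gives $1-\phi\le\min(\kappa t,1)$. ∎

### C.2. Proof of Proposition 6

We use only that $|\rho_*-0.6892|\le10^{-4}$. Writing $\rho_*=\cos\theta$, this implies $\sin^2\theta\ge0.524$ and $0.95\le\tau\le1$. Put
$$\lambda_j=(-1)^{j+1}P_j(\rho_*),\qquad N=j+2,\qquad M_j=\frac{11}{64+j(j+4)}=\frac{11}{N^2+60}.$$

**Degrees $j\ge7$.** In dimension six,
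$$P_j(\cos\theta)=\frac{3\,(\sin N\theta\cos\theta-N\cos N\theta\sin\theta)}{N(N^2-1)\sin^3\theta}.$$
For $N\ge9$, the Cauchy–Schwarz inequality gives
$$|\lambda_j|\le\frac{3\sqrt{1+\tau^2/N^2}}{(N^2-1)\sin^2\theta}\le\frac{5.8}{N^2-1}\le\frac{11}{N^2+60}.$$
The last step is equivalent to $5.2N^2\ge359$.

**Degrees $2\le j\le6$.** The values below are rounded to four decimals.

| $j$ | $P_j(t)$ | $(-1)^{j+1}P_j(0.6892)$ | $M_j$ |
|---|---|---|---|
| 2 | $(6t^2-1)/5$ | $-0.3700$ | $0.1447$ |
| 3 | $(8t^3-3t)/5$ | $0.1103$ | $0.1294$ |
| 4 | $(80t^4-48t^2+3)/35$ | $0.0500$ | $0.1146$ |
| 5 | $(24t^5-20t^3+3t)/7$ | $-0.1068$ | $0.1009$ |
| 6 | $(112t^6-120t^4+30t^2-1)/21$ | $0.0867$ | $0.0887$ |

On $[-1,1]$ we have $|P_j'|\le P_j'(1)=j(j+4)/5\le12$. Passing from $0.6892$ to $\rho_*$ thus changes the third column by at most $0.0012$, so $\lambda_j\le M_j$ in every row.

**The margin.** Here $G(z)=(3z-z^3)/2$ on $[0,1]$. The function $\psi(t)=G(0.95t)-0.04t$ is concave, and
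$$\psi(0)=0,\qquad\psi(1/8)>0.1722>\tfrac{11}{64},\qquad\psi(1)>0.95 .$$
Hence $\psi(t)\ge\frac{11}{64}\min(8t,1)$ on $[0,1]$. By (3) and Lemma 5, we obtain $T_{\rho_*}h-11R_8h\ge0.04\,x_1$ for $x_1>0$. ∎

### C.3. Proof of Theorem 7

By Lemma 12 it suffices to treat $d=6$. Let $f$ be a cut with $\delta_{\rho_*}(f,f^\sharp)\le0$. By (1), we must show that $f$ is a hemisphere.

The operator $-T_{-\rho_*}$ has eigenvalues $\lambda_j$. We have $\lambda_0,\lambda_2<0$, $\lambda_1\le0.69$, and $\lambda_j\le M_3<0.13$ for $j\ge3$. Therefore
$$0.483\le\tfrac2\pi\arcsin\rho_*\le-\langle f,T_{-\rho_*}f\rangle\le0.69\,W(f)+0.13\,(1-W(f)).$$
This gives $W(f)\ge0.63$, and hence $|\int xf|\ge\sqrt{0.105}>0.324$. Since $\mu_6=16/(15\pi)<0.34$, we get $q:=q(f)<0.016$.

The functions $f$ and $(f+f^\sharp)/2$ have the same barycentre, and $\rho_*-M_1=\rho_*-\frac{11}{69}<0.53$. Theorem 4 and Proposition 6 now yield
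$$0\ \ge\ \delta_{\rho_*}(f,f^\sharp)\ \ge\ q\,(0.08-6\cdot0.53\cdot0.016)\ \ge\ 0.029\,q .$$
So $q=0$, and $f$ is a hemisphere. ∎

## D. Proof of Theorem 9

In D.1–D.3 we take $d=12$ and $\rho=\sin s$ with $0<s\le0.8$. Then $\tau=\tan s\le1.03$.

### D.1. Uniform control of the Gegenbauer polynomials

For odd $j$, put
$$e_j=|P_j'(0)|=\frac{945}{(j+2)(j+4)(j+6)(j+8)}.$$
We claim that
$$|P_3(\rho)|\le\tfrac3{11}\tau,\qquad |P_j(\rho)|\le1.05\,e_j\tau\quad\text{for odd }j\ge5.\tag{7}$$

For $j=3$, set $z=\rho^2\le0.52$. Then $11P_3(\rho)/\tau=(14z-3)\sqrt{1-z}$, which increases on $[0,0.52]$ from $-3$ to a value below $3$.

For odd $j\ge5$, the function $y(s)=\cos^5s\,P_j(\sin s)$ solves
$$y''+Qy=0,\qquad Q=(j+5)^2-20\sec^2s,\qquad y(0)=0,\quad|y'(0)|=e_j.$$
On $[0,0.8]$, the function $Q$ decreases and exceeds $58.7$. Hence $y'^2+Qy^2\le e_j^2$, and so $|y|\le e_j\min(s,0.131)$. It follows that
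$$\frac{|P_j(\rho)|}{e_j\tau}\le\frac{\min(s,0.131)}{\cos^4s\,\sin s}.$$
The right side increases on $(0,0.131]$. On $[0.131,0.8]$, the denominator is log-concave and exceeds $0.126$ at both endpoints. The ratio is thus at most $0.131/0.126<1.05$, which proves (7).

### D.2. The majorant

Let $B$ have kernel proportional to $(x\cdot y)^{35}$, normalized by $B_1=0.37$. By Rodrigues' formula, its eigenvalues vanish unless $j\le35$ is odd, and $B_{j+2}/B_j=(35-j)/(47+j)$ for such $j$. So $B$ is monotone. Set
$$M=\tau\,(B+5R_{20}).$$

**Eigenvalues.** For $j=3$, we have $M_3/\tau>0.262+5/439>3/11$. For $5\le j\le13$, the operator $B$ suffices:

| $j$ | 5 | 7 | 9 | 11 | 13 |
|---|---|---|---|---|---|
| lower bound on $B_j$ | 0.167 | 0.096 | 0.050 | 0.024 | 0.0099 |
| upper bound on $1.05\,e_j$ | 0.111 | 0.052 | 0.028 | 0.016 | 0.0098 |

For $j\ge15$, the resolvent suffices. Indeed, with $L=j(j+10)\ge375$, the quantity
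$$1.05\,e_j\,(400+L)=\frac{992.25\,(L+400)}{(L+16)(L+24)}$$
decreases in $L$ and is below $5$ at $L=375$. By (7), $M$ is a majorant for odd pairs.

**The margin.** On odd functions, $B=\int_0^1T_r\,d\nu(r)$, where $d\nu\propto r^{35}(1-r^2)^{9/2}dr$ and $\int r\,d\nu=0.37$. Under the normalized measure, $r^2$ has mean $36/47$. Since $r\ge r^2$, the mass of $\nu$ is at most $0.37\cdot47/36<0.5$. Using $\Gamma(24)\le\sqrt{23.5}\,\Gamma(23.5)$, we also get
$$\int\frac{r}{\sqrt{1-r^2}}\,d\nu=0.37\,\frac{\Gamma(5)\,\Gamma(24)}{\Gamma(5.5)\,\Gamma(23.5)}<0.825 .$$
Complete $\tau\nu/0.825$ to a probability measure by adding mass at $r=0$. Jensen's inequality in (3) then gives $\tau Bh\le0.825\,T_\rho h$ for $x_1>0$.

Concavity also gives $G(\tau t)\ge\tau G(t)/1.03$. With Lemma 5 and $t=x_1>0$, we obtain
$$T_\rho h-Mh\ \ge\ \tau\Big(0.169\,G(t)-\tfrac1{80}\min(20t,1)\Big).$$
Since $u_{11}(t)=\frac{315}{256}(1-t^2)^4$, we have $G(1/20)\ge0.121$. The concave function $0.169\,G(t)-0.15t$ therefore vanishes at $0$ and exceeds $1/80$ at $t=1/20$ and at $t=1$. So $M$ has margin $0.15\tau$.

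### D.3. The deficit in dimension twelve

Let $p=(f_1+f_2)/2$, $m=(f_1-f_2)/2$ and $q=q(p)$. We show that
$$\delta_\rho(f_1,f_2)\ge c\rho q.\tag{8}$$

Suppose first that $W(p)\ge1/2$. Since $\mu_{12}<0.236$, we have $q\le\mu_{12}-24^{-1/2}<0.032$. Also $\rho-M_1\le0.63\tau$. Theorem 4 gives
$$\delta_\rho(f_1,f_2)\ge\tau q\,(0.3-12\cdot0.63\cdot0.032)\ge0.05\,\tau q.$$

Suppose next that $W(p)\le1/2$. By (7), $|P_j(\rho)|\le\frac3{11}\tau\le\rho$ for odd $j\ge3$. As $\|p\|^2+\|m\|^2\le1$,
$$\langle f_1,T_\rho f_2\rangle\le\rho W(p)+\tfrac3{11}\tau(1-W(p))\le\tfrac12\big(\sin s+\tfrac3{11}\tan s\big)\le\tfrac7{11}s.$$
For the last step, the derivative $\cos s+\frac3{11}\sec^2s$ is convex as a function of $\cos s\in[0.696,1]$, and is at most $14/11$ at both endpoints. Thus $\delta_\rho\ge(\frac2\pi-\frac7{11})s$. Since $\pi<22/7$ and $q\le1$, this proves (8).

### D.4. All angles and all dimensions

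Keep $d=12$. Inequality (8) covers $\theta\in[\theta_1,\pi/2)$, where $\theta_1=\pi/2-0.8<\pi/4$. For $\theta<\theta_1$, choose an integer $k$ with $k\theta\in[\theta_1,2\theta_1)$. Lemma 13 and (8) give $\delta_{\cos\theta}(f_1,f_2)\ge0$.

In case of equality, they also show that $f_1$ is a hemisphere, say $h$. Then $\langle T_\rho h,h-f_2\rangle=0$, which forces $f_2=h$ by (3). Taking $f_1=f_2=p$ in the same argument and using (4), we get, for all $\theta\in(0,\pi/2)$,
$$\delta_\rho(p,p)\ge c\,\theta\rho\,\big(W(h)-W(p)\big).\tag{9}$$

Lemma 12 extends the inequality of the theorem and its equality case to every $d\ge12$.

To prove (5), average (9) over sections and apply (6) on each section. Since $p$ is odd, this gives
$$\delta_\rho(p,p)\ge c\,\theta\rho\int_0^1r\,\delta_r(p,p)\,u_{12}(r)\,dr .$$
The integrand is nonnegative, and $u_d\le C\sqrt d\,u_{12}$. Applying (6) in dimension $d$, and then (4),
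$$\delta_\rho(p,p)\ge c\,\theta\rho\,d^{-3/2}\big(W(h)-W(p)\big)\ge c\,\theta\rho\,q(p)/d.\qquad∎$$

## E. General Cuts: Proofs of Theorem 10 and Proposition 11

### E.1. Two technical bounds

The first lemma plays the role of the derivative bound in [BPZ23].

**Lemma 14 (Regularity).** *If $d\ge12$, $j\ge2$ and $f:\mathcal S\to[-1,1]$ is aligned, then $\|\Pi_j(h-f)\|^2\le4j\sqrt d\,q(f)$.*

*Proof.* Put $g=h-f$ and $\kappa^2=j(j+d-2)$, so that $4\le\kappa\le j\sqrt d$. Expand Lemma 3 for $R_\kappa$ around $h$, and then use Lemma 5:
$$\frac{\|\Pi_jg\|^2}{2\kappa^2}\le\langle g,R_\kappa^\circ g\rangle\le2\langle R_\kappa h,g\rangle\le\frac{2q(f)}\kappa.\qquad∎$$

**Lemma 15 (Roots and tails).** *We have $P_j(\rho)\ge0$ for $\rho\ge2\sqrt{j/d}$. If $d\ge12$, $0<\rho\le0.95$ and $J\ge2$, then*
$$\sum_{j\ge J}j\,|P_j(\rho)|\le CJ\,(\mathbb EZ^{2J})^{1/2},\qquad Z=\sqrt{\rho^2+(1-\rho^2)\zeta^2}.$$

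*Proof.* The roots of $P_j$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal. Its squared off-diagonal entries are
$$\frac{k(k+d-3)}{(2k+d-2)(2k+d-4)}\le\frac kd,\qquad 1\le k<j.$$
This proves the first claim.

For the second, (2) bounds the sum by $J\,\mathbb E[Z^J(1-Z)^{-2}]$. We have $1-Z\ge\frac12(1-\rho^2)(1-\zeta^2)$, and $\mathbb E(1-\zeta^2)^{-4}\le C$ for $d\ge12$. Apply the Cauchy–Schwarz inequality. ∎

### E.2. Optimality in Theorem 10

By enlarging $C_0$, we may assume that $d$ is large. Let $f$ be an aligned cut with $\delta_\rho(f,f^\sharp)\le0$. Put $g=h-f$ and $q=q(f)$. We show that $q=0$. Expanding around $h$ gives
$$\delta_\rho(f,f^\sharp)=2\langle T_\rho h,g\rangle+\langle g,T_{-\rho}g\rangle.\tag{10}$$

**Case $C_0/d\le\rho\le6/\sqrt d$.** Lemma 15 gives $\sum_{j\ge2}j|P_j(\rho)|\le C/d$. Comparing the harmonic expansions of the values of $f$ and $h$, we get $\rho\,(W(h)-W(f))\le C/d$. By (4), this means $\sqrt d\,q\le C/C_0$.

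By (3) and concavity, $T_\rho h(x)\ge x_1G(\rho)\ge c\rho\sqrt d\,x_1$ for $x_1>0$. Now (10), (4) and Lemma 14 give
$$0\ \ge\ c\rho\sqrt d\,q-\rho dq^2-\frac{Cq}{\sqrt d}\ \ge\ \rho\sqrt d\,q\,\Big(c-\frac C{C_0}\Big).$$
For $C_0$ large, this forces $q=0$.

**Case $6/\sqrt d\le\rho\le0.95$.** We first check that, uniformly in this range,
$$\Sigma:=\sum_{j\ge2}j\max(-P_j(\rho),0)=o(d^{-2}).$$
We apply Lemma 15 with a value of $J$ for which all terms with $j<J$ vanish.

- If $\rho\le d^{-1/4}$, take $J=9$. Since $Z^2\le\rho^2+\zeta^2$, we get $\Sigma\le Cd^{-9/4}$.
- If $\rho>d^{-1/4}$, take $J=\lceil\sqrt d/4\rceil$. We have $Z^2\le0.93$ unless $|\zeta|>1/2$, an event of probability at most $2e^{-cd}$. So $\Sigma\le Ce^{-c\sqrt d}$.

Let $p$ and $m$ be the odd and even parts of $f$. Then $q(p)=q$, and $\Pi_jm=-\Pi_jg$ for even $j$. By (5) and Lemma 14,
$$0\ \ge\ \delta_\rho(p,p)+\langle m,T_\rho m\rangle\ \ge\ q\,\big(c\,d^{-3/2}-4\sqrt d\,\Sigma\big).$$
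For large $d$, this forces $q=0$.

**Case $\rho>0.95$.** Write $\rho=\cos\theta$, and let $k$ be the least power of $3$ with $k\theta\ge\arccos0.95$. Then $\cos k\theta\in[0.5,0.95]$. Since $k$ is odd, Lemma 13 gives $\delta_{\cos k\theta}(f,f^\sharp)\le0$, and the previous case applies. ∎

### E.3. Proof of Proposition 11, and non-optimality in Theorem 10

We use (10), which does not require alignment. The function $g=h-f_\eta$ equals $2\operatorname{sgn}Y(\omega)$ for $x_1$ between $0$ and $\eta Y(\omega)$, and vanishes elsewhere. By (3), $T_\rho h=2u_{d-1}(0)\tau x_1+o(x_1)$. Hence
$$2\langle T_\rho h,g\rangle=4k_0\rho\,\eta^2+o(\eta^2).$$

For a uniform pair with $x\cdot y=-\rho$, the density of $(x_1,y_1)$ is continuous at the origin, with value $k_0$. Given $(x_1,y_1)$, the two equatorial directions form a uniform pair with inner product
$$r=\frac{-\rho-x_1y_1}{\sqrt{(1-x_1^2)(1-y_1^2)}} .$$
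Rescale $x_1$ and $y_1$ by $\eta$. Then $r\to-\rho$, the rescaled $g$ does not depend on $\eta$, and its integral in the first variable is $2Y$. The equatorial averaging operators are contractions and are strongly continuous in $r$. Dominated convergence therefore gives
$$\langle g,T_{-\rho}g\rangle=4k_0P_{j,d-1}(-\rho)\,\eta^2+o(\eta^2).$$
This proves Proposition 11.

For $j=2$,
$$\rho+P_{2,d-1}(-\rho)=\frac{(1+\rho)\big((d-1)\rho-1\big)}{d-2},$$
which is negative when $\rho<1/(d-1)$. By (1), the cut $f_\eta$ then beats the hemisphere for small $\eta$. This completes the proof of Theorem 10. ∎
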